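\documentclass[amsthm,final]{autart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\vl}{\operatorname{vol}}

\begin{document}

\begin{frontmatter}

\title{The Exact Number of Encoding Levels for \\ Innovation-Based Estimation Over Markov Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In innovation-based remote estimation, each packet is formed from the current measurement and from data that the user already holds. This paper determines how many encoding levels such a sensor needs. We consider an observable linear Gaussian plant, controllable from its noise, and an ergodic finite-state Markov fading channel with reliable acknowledgments. We prove that an $N$-level code with bounded mean-square error exists if and only if finitely many explicit spectral-radius inequalities hold. The result covers all state and output dimensions, Jordan blocks, eigenvalue cycles and the boundary case, and it uses no Gaussian or high-resolution approximation. The limit is attained by comparing one projection of each measurement with $N-1$ thresholds. If no two distinct unstable eigenvalues have a root of unity as their ratio, a sensor that stores all its measurements needs just as many levels. For other plants the two requirements can differ by an arbitrarily large factor. Finally, suppose that an eavesdropper almost surely misses some packet that the user receives. Then the same number of levels suffices to keep its error covariance above any prescribed fraction, less than one, of the open-loop covariance.
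\end{abstract}

\end{frontmatter}

\section{Introduction}

Wireless sensors send short packets over fading links that an eavesdropper can overhear. State-secrecy codes protect such links by masking each packet with a reference that the legitimate user has acknowledged \citep{Tsiamis2020}. \citet{Huang2025} combined this idea with quantization over a Markov fading channel (MFC). Their sensor keeps a copy of the remote estimator and encodes the innovation relative to that copy. To guide the choice of the number $N$ of encoding levels, they give one condition on the quantizer's distortion and a separate one on the dropout probabilities. The question behind these conditions concerns every privacy mechanism with this architecture: for which $N$ can the user's error be kept bounded at all?

Three lines of work address parts of this question. The first treats \emph{dropouts without quantization}. The critical-value problem of \citet{Sinopoli2004} is sensitive to eigenvalues whose ratio is a root of unity \citep{Park2011,Mo2012}. It was solved for Markov channels, up to the boundary case, by \citet{Rohr2014} and \citet{Marelli2019}. For sensors that transmit local estimates, the exact condition is due to \citet{Liu2022}.

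The second treats \emph{finite rates with unrestricted encoders}, which may store and process all past measurements. See \citet{Nair2004} and \citet{Kostina2022} for lossless links, and \citet{You2011} and \citet{Minero2013} for Markov links. In the last two papers the conditions are tight for scalar plants and for special classes of vector plants.

The third treats \emph{quantized innovations} \citep{Ribeiro2006}. Its usual tool is a Gaussian approximation, which \citet{Sukhavasi2009} showed to be unreliable. They pointed to the lack of provable guarantees when the state is partially observed and each symbol depends only on the current measurement and earlier symbols. Later results hold at high rate \citep{Leong2013} or model quantization as additive noise \citep{Dey2014}. We know of no exact condition for this information pattern that accounts for both a finite alphabet and dropouts in a vector plant.

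This paper gives such a condition, for observable linear Gaussian plants that are controllable from the noise and for ergodic finite-state MFCs with acknowledgments. The contributions are the following.

\begin{enumerate}
\item An explicit index $\Lambda_N$ is defined in (\ref{eq:index}). An $N$-level innovation code with bounded mean-square error exists if and only if $\Lambda_N<1$ (Theorem~\ref{th:main}). The index compares the volume growth of each of finitely many subspaces with the packets received in the slots where that subspace can be seen. The converse covers all nonlinear and randomized encoders that keep no data about past measurements beyond the user's record.

\item The limit is attained by a threshold code, even for $N=2$. The sensor cannot separate the modes or quantize a block of measurements, so the direction of each cut is constrained by the plant. We show that cuts of equal volume can nevertheless be organized with an arbitrarily small loss of rate. If no unstable direction is periodically hidden from the output, such codes need no more levels than unrestricted encoders (Corollary~\ref{co:memory}).

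\item If the eavesdropper almost surely misses some packet received by the user, secrecy in the sense of error covariance requires no additional levels (Theorem~\ref{th:secrecy}). This follows from Theorem~\ref{th:main} and a known sign-masking device.
\end{enumerate}

Section 2 states the problem. Section 3 defines the index and constructs the code. Section 4 proves the exact condition and the secrecy guarantee. Section 5 evaluates two examples, and Section 6 concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\spr(\cdot)$ is the spectral radius. $F|V$ is the restriction of a linear map $F$ to an invariant subspace $V$. Volume within the subspace under discussion is $\vl$. Logarithms are natural, $h(\cdot)$ is differential entropy, and $\mathbf{1}\{\cdot\}$ is an indicator. For symmetric matrices, $F\ge G$ means that $F-G$ is positive semidefinite.

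\section{Problem Statement}

\subsection{Dynamic System Model}

The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\mathbb{R}^{d_x}$ and $y_k\in\mathbb{R}^{d_y}$. The Gaussian initial state and the noises $w_k\sim\mathcal{N}(0,Q)$ and $v_k\sim\mathcal{N}(0,R)$ are all independent. Throughout, $(A,C)$ is observable and $(A,Q^{1/2})$ is controllable.

\subsection{Wireless Channel Model}

The fading state $\rho_k\in\{1,\dots,M\}$ is an irreducible aperiodic Markov chain with transition matrix $P$ and any initial distribution. We write $\gamma_k=1$ if the user receives packet $k$, and $\gamma_k=0$ otherwise. Given the chain, these outcomes are independent, with
\begin{equation}\label{eq:channel}
\mathrm{Prob}\{\gamma_k=0\mid\rho_0,\rho_1,\dots\}=\mu_{\rho_k}\in[0,1].
\end{equation}
The sensor learns $\gamma_k$ before slot $k+1$ through a reliable public acknowledgment.

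The eavesdropper's outcomes $\gamma_k^e\in\{0,1\}$ may have any law. A slot with $\gamma_k=1$ and $\gamma_k^e=0$ is a \emph{critical event}. The channel variables are jointly independent of the plant.

\subsection{Encoding Scheme}

Fix $N\ge2$. Packet $k$ carries a symbol $z_k\in\{1,\dots,N\}$, and the user's \emph{record} is $\mathcal{I}_k=(\gamma_t,\gamma_tz_t)_{t\le k}$.

\begin{definition}\label{de:code}
An $N$-level innovation code consists of measurable encoders
\begin{equation}\label{eq:encoder}
z_k=f_k(y_k,\mathcal{I}_{k-1},\omega_k)
\end{equation}
and estimates $\hat{x}_k$ that are functions of $\mathcal{I}_k$. The randomization $(\omega_k)$ is independent of the plant and the channels. The code is mean-square bounded if $\sup_k\E\|x_k-\hat{x}_k\|^2<\infty$.
\end{definition}

The user's prediction is a function of $\mathcal{I}_{k-1}$, so encoding $y_k$ is the same as encoding the innovation. Any mask computed from acknowledged packets is allowed. Thus (\ref{eq:encoder}) includes the mechanism of \citet{Huang2025} once its grid is limited to $N$ levels. It also includes a sensor without memory whose quantizer is set by the receiver. It excludes the storage of past measurements and of lost packets. An encoder that may also use $y_0,\dots,y_{k-1}$ is called \emph{unrestricted}.

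A \emph{threshold code} is an innovation code in which $\mathcal{I}_{k-1}$ determines a vector $u_k$ and a partition of $\mathbb{R}$ into at most $N$ intervals, and $z_k$ names the interval containing $u_k^\top y_k$.

\subsection{Problem}

\begin{definition}\label{de:secrecy}
For $\beta\in(0,1)$, a code is $\beta$-secret if
\[
\E\big[(x_k-\hat{x}_k^e)(x_k-\hat{x}_k^e)^\top\big]\ge\beta\,\mathrm{Cov}[x_k]
\]
for every $k$ and every square-integrable $\hat{x}_k^e$ computed from all channel variables and all intercepted packets, past and future.
\end{definition}

\begin{problem}
Determine all $N$ for which a mean-square bounded $N$-level innovation code exists, with and without the requirement of $\beta$-secrecy.
\end{problem}

\begin{remark}
\citet{Huang2025} ask for the mean of the eavesdropper's error to diverge. The conditional mean has zero mean error, so that requirement cannot be met against an optimal eavesdropper. We therefore use second moments. If $\spr(A)\ge1$, Definition~\ref{de:secrecy} forces every eavesdropper's mean-square error to diverge.
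\end{remark}

\section{Innovation-Based State Estimation}

\subsection{Blind Phases and the Stability Index}

Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A$ of modulus at least one, counted with multiplicity and ordered by decreasing modulus. We call them unstable. Let $X$ be the corresponding real invariant subspace. If $n=0$, the zero estimate has bounded error and we set $\Lambda_N=0$. Assume now that $n\ge1$.

Write $X=\bigoplus_\lambda X_\lambda$, where $X_\lambda$ collects the generalized eigenspaces of modulus $\lambda$. Let $\bar{A}$ act on $X_\lambda$ as multiplication by $\lambda$. Let $p$ be the least common multiple of the orders of those ratios $\alpha_a/\alpha_b$ that are roots of unity. Then no two distinct eigenvalues of $A^p|X$ have a root of unity as their ratio.

The \emph{phase} of slot $t$ is $t\bmod p$. Phase $i$ is blind to the subspace
\[
U_i=\{x\in X:\ CA^{i+jp}x=0\ \text{for all } j\ge0\}.
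\]
We have $A^pU_i=U_i$, and hence $U_i=\bigoplus_\lambda(U_i\cap X_\lambda)$. Observability gives $U_i\ne X$. For $S\subseteq\{0,\dots,p-1\}$ and $\lambda\in\{|\alpha_1|,\dots,|\alpha_n|\}$, put
\[
U_S=\bigcap_{i\in S}U_i,\qquad V_{S,\lambda}=U_S\cap\bigoplus_{\lambda'\ge\lambda}X_{\lambda'},
\]
where $U_\emptyset=X$. Define also
\[
D_m=\mathrm{diag}\big\{\mu_s+(1-\mu_s)N^{-2/m}:\ s=1,\dots,M\big\}.
\]
We consider only pairs $(S,\lambda)$ with $m=\dim V_{S,\lambda}\ge1$. For such a pair, let $\Gamma_i=P$ if $i\in S$ and $\Gamma_i=D_mP$ otherwise. The stability index is
\begin{equation}\label{eq:index}
\begin{aligned}
\Lambda_N&=\max_{S,\lambda}\Lambda_{S,\lambda},\\
\Lambda_{S,\lambda}^{\,p}&=|\det(A^p|V_{S,\lambda})|^{2/m}\,\spr(\Gamma_0\Gamma_1\cdots\Gamma_{p-1}).
\end{aligned}
\end{equation}

To interpret it, consider a window of $T$ slots whose start and length are multiples of $p$. Let $b_S$ count the packets received in the window at phases outside $S$, and set
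\[
Y_{S,\lambda}=\big(|\det(A^T|V_{S,\lambda})|\,N^{-b_S}\big)^{2/m}.
\]

\begin{lemma}\label{le:index}
(i) There is $c\ge1$, independent of the window, such that conditionally on any earlier history of $(\rho_k,\gamma_k)$,
\[
c^{-1}\Lambda_{S,\lambda}^T\le\E[Y_{S,\lambda}]\le c\,\Lambda_{S,\lambda}^T .
\]
(ii) If $V\subseteq U_S$ is $\bar{A}$-invariant and has dimension $m\ge1$, then
\[
\big(\det(\bar{A}|V)^TN^{-b_S}\big)^{2/m}\le\max_\lambda Y_{S,\lambda}.
\]
\end{lemma}

\begin{pf}
(i) Given the fading state at the start of the window, $\E[N^{-2b_S/m}]$ is the corresponding row sum of $(\Gamma_0\cdots\Gamma_{p-1})^{T/p}$. The matrix $\Gamma_0\cdots\Gamma_{p-1}$ has the zero pattern of $P^p$, so it is primitive. Comparing the all-ones vector with its positive Perron eigenvector gives both bounds.

(ii) Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar{A}|U_S$. Half the logarithm of the left side is at most
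\[
\phi(m)=\frac1m\Big(T\sum_{j\le m}\log\lambda_j-b_S\log N\Big).
\]
Let $m_0<j\le m_1$ be a maximal range on which $\lambda_j$ is constant. For $\max\{m_0,1\}\le m\le m_1$, the function $\phi$ is affine in $1/m$, hence monotone. It is nondecreasing if $m_0=0$. So $\phi$ attains its maximum at the end of such a range, where $e^{2\phi}$ equals some $Y_{S,\lambda}$.
$\hfill\blacksquare$
\end{pf}

Put $d_i(x)=\mathrm{dist}(x,U_i)$. The next lemma shows that, apart from its blind subspace, a phase misses very little. It uses the theorem of \citet{Schmidt1999}: a nonzero complex linear recurrence sequence of order at most $n$, whose characteristic roots are nonzero and have no ratio of distinct roots equal to a root of unity, has at most $Z$ zeros, where $Z$ depends only on $n$.

\begin{lemma}\label{le:visible}
For every positive multiple $\ell$ of $p$ there is $\theta>0$ with the following property. For all $x\in X$ and all phases $i$, every slot $t\in[0,\ell)$ of phase $i$ satisfies $\|CA^tx\|\le\theta^{-1}d_i(x)$, and all but at most $Z$ of these slots satisfy $\|CA^tx\|\ge\theta d_i(x)$.
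\end{lemma}

\begin{pf}
The upper bound holds because $CA^t$ vanishes on $U_i$. For the lower bound we may assume $\ell/p>Z$. If $x\notin U_i$, some coordinate of $j\mapsto CA^{i+jp}x$ satisfies the hypotheses of Schmidt's theorem. Hence the $(Z+1)$th smallest of the numbers $\|CA^tx\|$ is positive. It is continuous on the unit sphere of $X/U_i$, so it has a positive minimum there.
$\hfill\blacksquare$
\end{pf}

For each $i$ and $\lambda$, fix a basis of the linear functionals on $X$ that vanish on $U_i$ and on all $X_{\lambda'}$ with $\lambda'\ne\lambda$. Write $\lambda_f=\lambda$ for its members $f$, and let $\mathcal{F}_i$ be the union of these bases over $\lambda$. The positive and negative powers of $(A|X_\lambda)/\lambda$ grow at most polynomially. For exponents divisible by $p$, the same holds on $X_\lambda/(U_i\cap X_\lambda)$. Therefore, for a constant $c$, all $x\in X$ and all $\tau\ge0$ divisible by $p$,
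\begin{equation}\label{eq:poly}
\frac{d_i(A^\tau x)}{c(1+\tau)^n}\le\max_{f\in\mathcal{F}_i}\lambda_f^\tau|f(x)|\le c(1+\tau)^nd_i(A^\tau x).
\end{equation}

\subsection{Encoding Mechanism}

Assume $\Lambda_N<1$ for the rest of this section. We first encode one \emph{epoch} of $L$ slots with observations
\begin{equation}\label{eq:aux}
\varepsilon_t=CA^tx+\nu_t,\qquad 0\le t<L,
\end{equation}
where $x\in X$ and $\nu=(\nu_t)$ are deterministic and unknown.

An epoch has $K$ \emph{stages} of length $T$, and a stage has $J$ \emph{rounds} of length $\ell$. Thus $L=KT$ and $T=J\ell$. Set
\begin{gather*}
\epsilon=-\tfrac14\log\Lambda_N,\qquad \chi=1+\log(nN|\alpha_1|),\\
c_0=n\log(32(n+1))+pZ\log N .
\end{gather*}
Fix a multiple $\ell$ of $p$ with $c_0/\ell<\epsilon$, the corresponding $\theta$ from Lemma~\ref{le:visible}, and an integer $K>2n\chi/\epsilon$. The length $T$ is chosen last and is large. Put
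\[
\eta=e^{-(K+1)\chi T},\qquad |(x,\nu)|=\max\Big\{\|x\|,\ \max_t\frac{\|\nu_t\|}{\eta}\Big\}.
\]

For a threshold code, the pairs $(x,\nu)$ that produce a given record form a convex set, the \emph{cell} of that record. The \emph{consistent set} $\mathcal{H}$ consists of those $x$ for which the cell contains a pair with $|(x,\nu)|\le2$. If $\mathcal{H}$ is empty at the end of a round, the sensor sends a constant symbol for the rest of the epoch.

A \emph{frame} is a basis $e_1,\dots,e_n$ of $X$ with each $e_a$ in some $X_{\lambda_a}$. At the start $t_0$ of a stage, both ends hold a frame, a center $o$ and half-widths $h_a>0$ such that
\[
\mathcal{H}\subseteq o+\sum_a[-h_a,h_a]\,e_a .
\]
The \emph{height} of $e_a$ is $q_a=\log h_a+t_0\log\lambda_a$. Initially $o=0$ and $h_a=1$, with a fixed frame whose box contains the ball of radius 2. A stage has three steps.

\textit{Step 1 (assignment).} Sort the heights in decreasing order and split the list at every gap larger than $\chi T$. The span $W$ of each group of frame vectors is a \emph{cluster}, and $x_W$ denotes the component of $x$ in $W$. Assign each phase $i$ to the highest cluster that is not contained in $U_i$. Each cluster now carries out Steps 2 and 3, using only its own phases.

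\textit{Step 2 (cutting).} Let $\mathcal{E}_0=\sum_{e_a\in W}[-h_a,h_a]e_a$ and $o_0=o_W$. Round $r=0,\dots,J-1$ starts at time $\tau=t_0+r\ell$ with a symmetric convex body $\mathcal{E}_r\subseteq W$ and a center $o_r$. For a slot $t$ of the round whose phase $i$ is assigned to $W$, put
\[
\sigma_t=\max_{v\in\mathcal{E}_r}\|CA^tv\|,\qquad s_{i,r}=\max_{v\in\mathcal{E}_r}d_i(A^\tau v)>0 .
\]
If $\sigma_t<\theta s_{i,r}$, the slot is skipped and a constant symbol is sent. Otherwise choose a unit vector $u_t$ such that $c_t(v)=u_t^\top CA^tv$ has maximum $\sigma_t$ on $\mathcal{E}_r$.

Start the round with $\mathcal{C}=o_r+2\mathcal{E}_r$. In a slot that is not skipped, partition $\mathbb{R}$ into $N$ intervals whose preimages under $c_t$ divide $\mathcal{C}$ into equal volumes. The sensor reports the interval containing
\begin{equation}\label{eq:stat}
u_t^\top(\varepsilon_t-CA^to_{\mathrm{low}}),
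\end{equation}
where $o_{\mathrm{low}}$ is the component of $o$ in the clusters below $W$. If the packet arrives, we call $t$ a \emph{cut} and replace $\mathcal{C}$ by the closure of the reported piece.

At the end of the round, let $\delta_t$ be the length of the interval $c_t(\mathcal{C})$ for each cut $t$ of the round. Set
\begin{equation}\label{eq:update}
\begin{aligned}
\mathcal{D}&=\{v\in\mathcal{E}_r:\ |c_t(v)|\le\delta_t\ \text{for all these cuts}\},\\
\mathcal{E}_{r+1}&=2\mathcal{D},
\end{aligned}
\end{equation}
and let $o_{r+1}=x_W$ for some $x\in\mathcal{H}$.

\textit{Step 3 (new box).} Let $\mathcal{F}_W$ consist of the coordinate functionals of the frame of $W$ and the nonzero restrictions to $W$ of the members of $\bigcup_i\mathcal{F}_i$. Put $h_f=\max_{\mathcal{E}_J}|f|$ and $d=\dim W$. Choose $f_1,\dots,f_d\in\mathcal{F}_W$ to maximize $|\det(f_1/h_{f_1},\dots,f_d/h_{f_d})|$. The new box of the cluster is $o_J+\mathcal{B}$, where
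\[
\mathcal{B}=\{v\in W:\ |f_j(v)|\le h_{f_j},\ j=1,\dots,d\}.
\]
Its frame vectors form the basis dual to $f_1,\dots,f_d$. Each $f_j$ vanishes on all but one of the summands $W\cap X_\lambda$, so each new vector lies in some $X_\lambda$. The boxes of all clusters are added to form the box of the next stage.

Each frame has finitely many possible successors. Hence all frames of an epoch belong to a finite set that does not depend on $T$. Below, $\kappa\ge1$ denotes a bound that is polynomial in $T$ and independent of the record. Its value may change from line to line.

\begin{lemma}\label{le:stage}
For all large $T$, the following hold for every stage that ends with $\mathcal{H}\ne\emptyset$ and every cluster $W$.

(i) Every $x\in\mathcal{H}$ satisfies $x_W\in o_J+\mathcal{B}$.

(ii) When the old and the new heights of $W$ are each sorted, corresponding heights differ by at most $\chi T$.

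(iii) The sum of the heights of $W$ increases by at most
\[
T\log\det(\bar{A}|W)-b_W\log N+\epsilon T,
\]
where $b_W$ counts the packets received during the stage at phases assigned to $W$.
\end{lemma}

\begin{pf}
By induction on the stages, we may assume that the old box contains the consistent set and that all old heights are at least $-K\chi T$.

We use two classical facts about a convex body of dimension at most $n$ and a nonzero linear functional. The value at the centroid is at least $1/(n+1)$ of the range away from either end. Also, a slab that covers a fraction $u$ of the range contains at most a fraction $nu$ of the volume, since the body contains two cones over its largest section.

\textit{The cuts are not too narrow.} After a round with $b\le\ell$ cuts, $\mathcal{C}$ occupies a fraction $N^{-b}$ of $o_r+2\mathcal{E}_r$. The slab bound gives
\begin{equation}\label{eq:wide}
\delta_t\ge\sigma_t/(nN^\ell)\ge\theta s_{i,r}/(nN^\ell).
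\end{equation}
Together with (\ref{eq:update}), this yields, for $0\le r\le J$,
\begin{equation}\label{eq:nest}
(nN)^{-T}\mathcal{E}_0\subseteq\mathcal{E}_r,\qquad \mathcal{E}_J\subseteq2^J\mathcal{E}_r .
\end{equation}

\textit{Other clusters hardly interfere.} Let $t$ be a cut of phase $i$, and choose a frame vector $e_a\in W\setminus U_i$. By (\ref{eq:poly}), (\ref{eq:wide}), (\ref{eq:nest}) and the finiteness of the set of frames,
\[
\delta_t\ge\kappa^{-1}(nN)^{-T}e^{q_a}.
\]
Consider a pair in the cell with $|(x,\nu)|\le2$. The higher clusters lie in $U_i$ and contribute nothing to (\ref{eq:stat}). The lower clusters have heights below $q_a-\chi T$, and $\eta\le e^{q_a-\chi T}$. Hence (\ref{eq:stat}) differs from $c_t(x_W)$ by at most
\begin{equation}\label{eq:interference}
\kappa|\alpha_1|^Te^{q_a-\chi T}\le\kappa e^{-T}\delta_t\le\frac{\delta_t}{2(n+1)}
\end{equation}
when $T$ is large.

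\textit{One round.} Suppose that $x_W\in o_r+\mathcal{E}_r$ for all $x\in\mathcal{H}$. At the end of the round, take $x\in\mathcal{H}$, and let $\bar{x}$ be the midpoint of $x_W$ and the centroid of $\mathcal{C}$. Then $\bar{x}\in o_r+\frac32\mathcal{E}_r$. For each cut $t$, the centroid bound and (\ref{eq:interference}) place $c_t(\bar{x})$ inside the reported interval, at distance at least $\delta_t/(4n+4)$ from its ends. Thus
\begin{equation}\label{eq:inner}
\bar{x}+\mathcal{D}/(4n+4)\subseteq\mathcal{C}.
\end{equation}
For $x,x'\in\mathcal{H}$, both midpoints lie in $\mathcal{C}$, so $|c_t(x_W-x'_W)|\le2\delta_t$. Also $x_W-x'_W\in2\mathcal{E}_r$. Hence $x_W\in o_{r+1}+\mathcal{E}_{r+1}$ for all $x\in\mathcal{H}$. Since $\mathcal{E}_J\subseteq\mathcal{B}$, induction on $r$ proves (i).

By (\ref{eq:inner}), $\vl\mathcal{E}_{r+1}\le(16(n+1))^nN^{-b}\vl\mathcal{E}_r$. Lemma~\ref{le:visible}, applied to $A^\tau v$ with $v$ attaining $s_{i,r}$, shows that at most $Z$ slots of each phase are skipped in a round. Therefore
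\begin{equation}\label{eq:volume}
\vl\mathcal{E}_J\le(16(n+1))^{nJ}N^{pZJ-b_W}\vl\mathcal{E}_0 .
\end{equation}

\textit{The new box is not much larger than $\mathcal{E}_J$.} By Cramer's rule and the choice in Step 3, each $f/h_f$ with $f\in\mathcal{F}_W$ is a combination of the $f_j/h_{f_j}$ with coefficients in $[-1,1]$. So for $v\in\mathcal{B}$, $f\in\mathcal{F}_W$ and every $r$,
\begin{equation}\label{eq:cramer}
|f(v)|\le nh_f\le n2^J\max_{\mathcal{E}_r}|f| .
\end{equation}
The coordinate functionals with $r=0$ give $\mathcal{B}\subseteq n2^J\mathcal{E}_0$. Now let $t$ be a cut of phase $i$ in round $r$. Applying (\ref{eq:cramer}) to $\mathcal{F}_i$ and using both sides of (\ref{eq:poly}), we get $d_i(A^\tau v)\le\kappa2^Js_{i,r}$. Lemma~\ref{le:visible} and (\ref{eq:wide}) then give
\[
|c_t(v)|\le\theta^{-1}d_i(A^\tau v)\le\kappa2^J\delta_t .
\]
By (\ref{eq:update}), $\mathcal{E}_J$ contains every point of $\mathcal{E}_0$ at which $|c_t|\le\delta_t$ for all cuts of the stage. Hence $\mathcal{B}\subseteq\kappa2^J\mathcal{E}_J$, and (\ref{eq:volume}) yields
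\[
\vl\mathcal{B}\le\kappa\,e^{c_0T/\ell}N^{-b_W}\vl\mathcal{E}_0 .
\]
The volume of a box equals the product of its half-widths up to a bounded factor, and $c_0/\ell<\epsilon$. This proves (iii).

Finally, $(nN)^{-T}\mathcal{E}_0\subseteq\mathcal{B}\subseteq n2^J\mathcal{E}_0$ and $2^J\le N^T$, so
\[
(nN)^{-T}\bar{A}^{t_0}\mathcal{E}_0\subseteq\bar{A}^{t_0+T}\mathcal{B}\subseteq n(N|\alpha_1|)^T\bar{A}^{t_0}\mathcal{E}_0 .
\]
The box $\bar{A}^{t_0}\mathcal{E}_0$ is within a bounded factor of an ellipsoid whose sorted semi-axes are, up to bounded factors, the sorted numbers $e^{q_a}$. The same holds for $\bar{A}^{t_0+T}\mathcal{B}$ and the new heights. Semi-axes are monotone under inclusion, so (ii) follows.
$\hfill\blacksquare$
\end{pf}

\begin{remark}
Cutting by volume and then enclosing is familiar from cutting-plane methods; see \citet{Lobel2018} for search along prescribed directions. The additional requirement here is that the loss per packet be arbitrarily small. The skipping rule keeps $\mathcal{E}_J$ close to a box with one of finitely many frames. Each phase therefore either sees a cluster clearly or does not see it at all, which lets the clusters be encoded separately.
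\end{remark}

\subsection{Contraction Over an Epoch}

Lemma~\ref{le:stage} controls volumes, whereas the estimation error is a length. We connect the two through a potential that combines volumes of all dimensions, in the spirit of the height functions of \citet{Eskin1998}. At the end of the epoch, put
\[
g=\eta+\mathrm{diam}(A^L\mathcal{H})
\]
if $\mathcal{H}\ne\emptyset$, and $g=0$ otherwise.

\begin{proposition}\label{pr:epoch}
Let $\Lambda_N<1$. For all large $T$, the code satisfies $\E[g^2]\le1/36$ for every fixed pair $(x,\nu)$ and every initial distribution of the fading state.
\end{proposition}

\begin{pf}
For sorted heights $q_1\ge\dots\ge q_n$, define
\[
\bar{q}_m=\frac1m\sum_{a\le m}q_a,\qquad \Psi=\max_m(\bar{q}_m+2m\chi T).
\]
Set $\Psi=-\infty$ once $\mathcal{H}$ is empty. Suppose that $m<n$ attains the maximum. Comparison with $m+1$ gives $\bar{q}_m-q_{m+1}\ge2(m+1)\chi T$. Comparison with $m-1$ gives $\bar{q}_m-q_m\le2(m-1)\chi T$, which also holds for $m=1$. Thus $q_m-q_{m+1}\ge4\chi T$.

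Consider a stage that ends with $\mathcal{H}\ne\emptyset$, and mark the new quantities with primes. Let $m$ attain $\Psi'$. If $m<n$, the new gap after position $m$ is at least $4\chi T$. By Lemma~\ref{le:stage}(ii), the old gap there was at least $2\chi T$. So, whether or not $m=n$, the first $m$ old frame vectors span a sum $V$ of the highest clusters, and these clusters supply the $m$ largest new heights.

Let $S=\{i:V\subseteq U_i\}$. The phases outside $S$ are exactly those assigned to the clusters in $V$. There are at most $m$ such clusters, so Lemma~\ref{le:stage}(iii) gives
\[
\bar{q}'_m\le\bar{q}_m+\frac1m\big(T\log\det(\bar{A}|V)-b_S\log N\big)+\epsilon T .
\]
By Lemma~\ref{le:index}(ii), with the stage as the window,
\[
e^{2\Psi'}\le e^{2\Psi+2\epsilon T}\sum_{S,\lambda}Y_{S,\lambda}.
\]
This also holds when $\Psi'=-\infty$.

For fixed $(x,\nu)$, the value $\Psi$ depends only on the earlier channel outcomes. Since $\Lambda_N=e^{-4\epsilon}$, Lemma~\ref{le:index}(i) gives $\E[e^{2\Psi'}]\le c\,e^{-2\epsilon T}\E[e^{2\Psi}]$, with $c$ independent of $T$. Initially $\Psi=2n\chi T$. At the end, $\mathrm{diam}(A^L\mathcal{H})\le\kappa e^{q_1}\le\kappa e^\Psi$. Hence
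\[
\E[g^2]\le2\eta^2+\kappa\,e^{(4n\chi-2K\epsilon)T},
\]
which tends to zero by the choice of $K$.
$\hfill\blacksquare$
\end{pf}

\section{Performance Analysis}

\subsection{Estimation Performance for the Legitimate User}

We can now prove the main result. Sufficiency adds an adaptive scale to the code, as in \citet{Brockett2000} and \citet{Yuksel2013}. Convexity of the cells makes a separate overflow symbol unnecessary. Necessity extends the entropy-power argument of \citet{Nair2004} to blind phases.

\begin{theorem}\label{th:main}
Consider the plant (\ref{eq:plant}) and the MFC (\ref{eq:channel}) under the assumptions of Section 2, and let $N\ge2$. A mean-square bounded $N$-level innovation code exists if and only if
\[
\Lambda_N<1 .
\]
If $\Lambda_N<1$, a deterministic threshold code that does not observe the fading states suffices. If $\Lambda_N\ge1$, no innovation code is mean-square bounded, even if both ends share the randomization and know the whole channel realization in advance.
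\end{theorem}

\begin{pf}
The case $n=0$ is immediate, so let $n\ge1$.

\textit{Sufficiency.} Fix $T$ as in Proposition~\ref{pr:epoch}. Write $x_k=x_k^u+x_k^s$, with $x_k^u\in X$ and $x_k^s$ in the stable invariant subspace. At the start $k=jL$ of an epoch, both ends hold an estimate $\hat{x}\in X$ and a scale $\Delta\ge1$, initially $0$ and $1$. Put $\tilde{x}=x_k^u-\hat{x}$. Then
\begin{align*}
y_{k+t}-CA^t\hat{x}&=CA^t\tilde{x}+\nu_t,\qquad 0\le t<L,\\
x^u_{k+L}&=A^L(\hat{x}+\tilde{x})+\nu_L .
\end{align*}
The $\nu_t$ are linear in the noises of the epoch and in the stable component. Thus $\bar{\nu}=\max_{t\le L}\|\nu_t\|$ has a fourth moment bounded uniformly in $j$.

Apply the code of Section 3 to $(y_{k+t}-CA^t\hat{x})/\Delta$. The true pair in (\ref{eq:aux}) has norm at most
\[
\varrho=\max\{\|\tilde{x}\|,\bar{\nu}/\eta\}/\Delta .
\]
During the epoch, the user outputs $A^t\hat{x}$. With $\zeta=2(\|A^L\|+1)^2$, define
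\begin{align*}
\Phi&=\Delta^2+4\zeta^2\,\mathbf{1}\{\|\tilde{x}\|>\Delta\}\,\|\tilde{x}\|^4/\Delta^2,\\
\Xi&=\mathbf{1}\{\varrho>1\}\,\Delta^2\varrho^4 .
\end{align*}
Then $\|\tilde{x}\|^2\le\Phi$. Since $\Delta\ge1$,
\begin{equation}\label{eq:xi}
\Delta^2+4\zeta^2\Xi\le\Phi+4\zeta^2\bar{\nu}^4/\eta^4 .
\end{equation}
At the end of the epoch there are two cases. Primes mark the updated quantities.

(a) The cell contains a pair $(x^*,\nu^*)$ of norm at most one. Choose one and set
\[
\hat{x}'=A^L(\hat{x}+\Delta x^*),\qquad \Delta'=\max\{1,3g\Delta\}.
\]
Move from $(x^*,\nu^*)$ a fraction $1/(1+\varrho)$ of the way to the true pair. The resulting pair has norm at most 2, and it lies in the cell by convexity. Hence $\|A^L(\tilde{x}/\Delta-x^*)\|\le g(1+\varrho)$. Since $\|\nu_L\|\le\eta\Delta\varrho$ and $\eta\le g$,
\[
\|\tilde{x}'\|\le3g\Delta\max\{1,\varrho\}.
\]
If $\varrho\le1$, the indicator in $\Phi'$ vanishes. Otherwise $\|\tilde{x}'\|^4/\Delta'^2\le9g^2\Xi$. In both cases
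\[
\Phi'\le1+9g^2(\Delta^2+4\zeta^2\Xi).
\]

(b) The cell contains no such pair. Then $\varrho>1$. Set $\hat{x}'=A^L\hat{x}$ and $\Delta'=\zeta\Delta$. We have $\|\tilde{x}'\|\le(\|A^L\|+1)\Delta\varrho$, so $\Phi'\le2\zeta^2\Xi$.

Condition on all the plant's random variables and on the channel history before the epoch. The true pair is then fixed, and Proposition~\ref{pr:epoch} applies. Adding the bounds of the two cases and using (\ref{eq:xi}), we obtain
\[
\E[\Phi']\le1+\tfrac34\big(\E[\Phi]+4\zeta^2\E[\bar{\nu}^4]/\eta^4\big).
\]
The initial value of $\E[\Phi]$ is finite, so $\E\|\tilde{x}\|^2$ is bounded over all epochs. Within an epoch, the error is $A^t\tilde{x}$ plus a term with bounded second moment. The code is therefore mean-square bounded.

\textit{Necessity.} Fix $V=V_{S,\lambda}$, of dimension $m$. Divide time into blocks of length $T\ge d_x$, where $T$ now denotes any fixed multiple of $p$.

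Write the process noise of block $j$ as a linear image of a standard Gaussian vector $\mathbf{w}_j$. Its contribution to $x_{(j+1)T}$ is $\mathcal{R}\mathbf{w}_j$, where $\mathcal{R}$ is onto by controllability. Choose a subspace that $\mathcal{R}$ maps bijectively onto $V$, and let $\mathbf{w}'_j$ be the orthogonal projection of $\mathbf{w}_j$ onto it. Then $\psi_j=\mathcal{R}\mathbf{w}'_j$ is a nondegenerate Gaussian vector in $V$. It determines $\mathbf{w}'_j$ and is independent of $\mathbf{w}_j-\mathbf{w}'_j$.

Fix the channel realization. Let $\mathcal{G}_0$ be generated by $x_0$, all $v_k$, all $\omega_k$ and all $\mathbf{w}_j-\mathbf{w}'_j$. Up to a $\mathcal{G}_0$-measurable term, $x_{jT}$ equals the vector $\xi_j\in V$ given by
\[
\xi_0=0,\qquad \xi_{j+1}=A^T\xi_j+\psi_j .
\]
If $0\le t<T$ has phase in $S$, then $CA^t\xi_j=0$. So $y_{jT+t}$ is a function of $\mathcal{G}_0$ and $\psi_j$.

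Suppose that $\mathcal{G}_j$ contains $\mathcal{G}_0$, determines the record before block $j$, and is determined by $\mathcal{G}_0,\psi_0,\dots,\psi_{j-1}$. Form a table $F_j$ as follows. For each slot of block $j$ with phase in $S$, and for each possible list of symbols received earlier in the block, enter the symbol that the sensor would send. By (\ref{eq:encoder}), this table is a function of $\mathcal{G}_j$ and $\psi_j$. It has at most $TN^T$ entries. Let $\mathcal{G}_{j+1}$ be generated by $\mathcal{G}_j$, $F_j$ and the $b_S$ symbols received in the block at the other phases. Reading the table slot by slot recovers the whole record, so $\mathcal{G}_{j+1}$ has the required properties.

The vector $\psi_j$ is independent of $(\mathcal{G}_j,\xi_j)$. Hence $\xi_j$ and $\psi_j$ are conditionally independent given $(\mathcal{G}_j,F_j)$, and
\begin{align*}
h(\xi_j\mid\mathcal{G}_j,F_j)&=h(\xi_j\mid\mathcal{G}_j),\\
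h(\psi_j\mid\mathcal{G}_j,F_j)&\ge h(\psi_0)-TN^T\log N .
\end{align*}
Put $H_j=\exp\big(\frac2mh(\xi_j\mid\mathcal{G}_j)\big)$, with $H_0=0$. Apply the conditional entropy-power inequality to $A^T\xi_j+\psi_j$ given $(\mathcal{G}_j,F_j)$. Then condition on the remaining $b_S$ symbols, which lowers the entropy by at most $b_S\log N$. This gives
\[
H_{j+1}\ge Y^{(j)}(H_j+c_1),
\]
where $Y^{(j)}$ is $Y_{S,\lambda}$ for block $j$, and $c_1>0$ does not depend on $j$ or on the channel realization. Thus $H_j\ge c_1\sum_{r<j}Y^{(r)}\cdots Y^{(j-1)}$.

The predictor $A\hat{x}_{jT-1}$ is $\mathcal{G}_j$-measurable. By the Gaussian maximum-entropy bound, its mean-square error on the fixed channel realization is at least $mH_j/(2\pi e)$. Averaging over the channel and using Lemma~\ref{le:index}(i), we get
\[
\E\|x_{jT}-A\hat{x}_{jT-1}\|^2\ge c_2\sum_{r=1}^j\Lambda_{S,\lambda}^{rT}
\]
for some $c_2>0$. For a mean-square bounded code the left side is bounded. Hence $\Lambda_{S,\lambda}<1$.
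$\hfill\blacksquare$
\end{pf}

The constraints with $S\ne\emptyset$ are the entire cost of not storing measurements.

\begin{corollary}\label{co:memory}
Under the assumptions of Theorem~\ref{th:main}, an unrestricted $N$-level encoder can achieve bounded mean-square error if and only if
\begin{equation}\label{eq:simple}
|\alpha_1\cdots\alpha_m|^{2/m}\spr(D_mP)<1,\qquad m=1,\dots,n .
\end{equation}
If $(A^p,C)$ is detectable, then (\ref{eq:simple}) is also necessary and sufficient for innovation codes. This holds in particular if $p=1$ or if $C$ has full column rank.
\end{corollary}

\begin{pf}
The conditions $\Lambda_{\emptyset,\lambda}<1$ are among the inequalities (\ref{eq:simple}). They imply the others: apply Lemma~\ref{le:index}(ii) to the span of $m$ leading eigenvectors of $\bar{A}$, take expectations and compare growth rates in $T$.

For $S=\emptyset$, the table in the necessity proof is empty, so that proof applies to unrestricted encoders. For sufficiency, let the sensor treat its local Kalman estimate as a measurement of the full state. The error of that estimate has bounded fourth moments and is independent of the channel, which is all that the sufficiency proof requires of $v_k$. With the identity as output matrix, every $U_i$ is zero.

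Finally, detectability of $(A^p,C)$ means $U_0=\{0\}$. Since $A^iU_i\subseteq U_0$, all $U_i$ vanish and only $S=\emptyset$ remains in (\ref{eq:index}).
$\hfill\blacksquare$
\end{pf}

\begin{remark}
For scalar plants, (\ref{eq:simple}) is the condition of \citet{You2011} and \citet{Minero2013}. At the other extreme, $D_m$ decreases to $\mathrm{diag}\{\mu_s\}$ as $N\to\infty$. For independent dropouts with probability $\mu$, some finite $N$ therefore suffices if and only if $\spr(A^p|U_S)^2\mu^{p-|S|}<1$ whenever $U_S\ne\{0\}$. This has the form of the eigenvalue-cycle condition of \citet{Park2011}. For finite $N$, the index couples the two effects.
\end{remark}

\subsection{Privacy-Preserving Performance}

Two known devices now give secrecy. A key is extracted from acknowledged packets, as in \citet{Abdallah2011}, and is used to reflect the trajectory, as in \citet{Agarwal2018}.

\begin{theorem}\label{th:secrecy}
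In addition to the assumptions of Theorem~\ref{th:main}, suppose that a critical event occurs almost surely. For every $\beta\in(0,1)$, an $N$-level innovation code that is mean-square bounded and $\beta$-secret exists if and only if $\Lambda_N<1$.
\end{theorem}

\begin{pf}
Necessity is contained in Theorem~\ref{th:main}. For sufficiency, choose $k_0$ such that the event $\mathcal{A}$, that a critical event occurs before $k_0$, has probability at least $\beta$. In the first $k_0$ slots the sensor sends independent fair signs. Let $\varsigma$ be the product of those that the user receives.

Write $x_k^\circ=x_k-\E[x_k]$ and $y_k^\circ=y_k-\E[y_k]$. From slot $k_0$ on, apply the code of Theorem~\ref{th:main} to $\varsigma y_k^\circ$. By symmetry, the process $\varsigma(x^\circ,y^\circ)$ has the law of $(x^\circ,y^\circ)$ and is independent of the signs and the channels. The user multiplies its estimate by $\varsigma$ and adds $\E[x_k]$, which gives a bounded error.

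Reveal the whole process $\varsigma(x^\circ,y^\circ)$ to the eavesdropper. Together with the channel variables and the intercepted signs, it determines all that the eavesdropper observes. On $\mathcal{A}$, the sign $\varsigma$ is still fair given these data. The conditional covariance of $x_k$ is then $x_k^\circ(x_k^\circ)^\top$. Hence the second-moment matrix of any estimator's error is at least $\mathrm{Prob}\{\mathcal{A}\}\,\mathrm{Cov}[x_k]$.
$\hfill\blacksquare$
\end{pf}

\begin{remark}
Theorem~\ref{th:secrecy} concerns error covariance only. The eavesdropper may still learn the centered trajectory approximately, up to one sign. Also, our code is designed to reach the exact threshold. We do not claim that its thresholds are cheap to compute or that its error bound is small.
\end{remark}

\section{Numerical Examples}

The values below are obtained by evaluating (\ref{eq:index}) and (\ref{eq:simple}).

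\textit{Example 1.} Let $A=\mathrm{diag}\{\sqrt2,-\sqrt2\}$, $C=[1\ \ 1]$ and $Q>0$, with independent dropouts of probability $\mu$. Here $p=2$ and each phase is blind to a line. The exact conditions for innovation codes and for unrestricted encoders are, respectively,
\[
4\Big(\mu+\frac{1-\mu}{N^2}\Big)<1,\qquad 2\Big(\mu+\frac{1-\mu}{N}\Big)<1 .
\]
The least numbers of levels are as follows.
\begin{center}
\begin{tabular}{lccccc}
\hline
$\mu$ & 0 & 0.1 & 0.2 & 0.24 & 0.3\\
\hline
Innovation code & 3 & 3 & 5 & 9 & none\\
Unrestricted encoder & 3 & 3 & 3 & 3 & 4\\
\hline
\end{tabular}
\end{center}
At $\mu=0.2$, four levels lie on the boundary and fail. As $\mu$ increases to $1/4$, the first row tends to infinity while the second stays at 3.

At $\mu=0.3$, the dropout condition $\mu\|A\|^2<1$ of \citet[Theorem~2]{Huang2025} holds, and their distortion condition holds for a fine enough quantizer. Yet no $N$ suffices, so those conditions need a further hypothesis on $(A,C)$. The corresponding obstruction without quantization was found by \citet{Mo2012}.

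\textit{Example 2.} Take one-bit packets and the two-state channel used by \citet{Huang2025}:
\[
P=\begin{bmatrix}0.1&0.9\\0.5&0.5\end{bmatrix},\qquad (\mu_1,\mu_2)=(0.7,0.1).
\]
Then $\spr(D_1P)\approx0.4593$ and $\spr(D_2P)\approx0.6484$. For a plant with two unstable eigenvalues and $p=1$, one comparison per slot suffices exactly when, with constants rounded,
\[
|\alpha_1|<1.475\quad\text{and}\quad|\alpha_1\alpha_2|<1.542 .
\]
For $A=\mathrm{diag}\{\lambda,-\lambda\}$ and $C=[1\ \ 1]$, the binding constraint is instead $\lambda^4\spr(D_1P^2)<1$. It gives $\lambda<1.187$, compared with $\lambda<1.242$ for an unrestricted encoder.

\section{Conclusions}

We have determined the number of encoding levels needed for mean-square bounded innovation-based estimation of an observable, noise-controllable linear Gaussian plant over an ergodic finite-state MFC. The condition is a finite list of inequalities, indexed by sets of blind phases and by eigenvalue moduli. Threshold codes attain it. Storing measurements can lower the required number of levels only when some unstable direction is periodically hidden from the output. When a critical event occurs almost surely, secrecy in error covariance requires no further levels. Finding codes of low complexity near the threshold, and the least error achievable with a given $N$, remain open.

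\begin{thebibliography}{99}

\bibitem[Abdallah et~al.(2011)]{Abdallah2011}
Abdallah, Y., Abdel Latif, M., Youssef, M., Sultan, A., \& El Gamal, H. (2011). Keys through ARQ: Theory and practice. \textit{IEEE Trans. Inf. Forensics Secur.}, 6. arXiv:1005.5063.

\bibitem[Agarwal et~al.(2018)]{Agarwal2018}
Agarwal, G. K., Karmoose, M., Diggavi, S., Fragouli, C., \& Tabuada, P. (2018). Distorting an adversary's view in cyber-physical systems. In \textit{Proc. IEEE Conf. Decision and Control}.

\bibitem[Brockett and Liberzon(2000)]{Brockett2000}
Brockett, R. W., \& Liberzon, D. (2000). Quantized feedback stabilization of linear systems. \textit{IEEE Trans. Autom. Control}, 45.

\bibitem[Dey et~al.(2014)]{Dey2014}
Dey, S., Chiuso, A., \& Schenato, L. (2014). Remote estimation with noisy measurements subject to packet loss and quantization noise. \textit{IEEE Trans. Control Netw. Syst.}, 1.

\bibitem[Eskin et~al.(1998)]{Eskin1998}
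Eskin, A., Margulis, G., \& Mozes, S. (1998). Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. \textit{Ann. of Math.}, 147.

\bibitem[Huang et~al.(2025)]{Huang2025}
Huang, J., Jia, F., \& He, X. (2025). Recursive privacy-preserving estimation over Markov fading channels. arXiv:2506.02725.

\bibitem[Kostina et~al.(2022)]{Kostina2022}
Kostina, V., Peres, Y., Ranade, G., \& Sellke, M. (2022). Exact minimum number of bits to stabilize a linear system. \textit{IEEE Trans. Autom. Control}, 67.

\bibitem[Leong et~al.(2013)]{Leong2013}
Leong, A. S., Dey, S., \& Nair, G. N. (2013). Quantized filtering schemes for multi-sensor linear state estimation: Stability and performance under high rate quantization. \textit{IEEE Trans. Signal Process.}, 61.

\bibitem[Liu et~al.(2022)]{Liu2022}
Liu, W., Quevedo, D. E., Li, Y., Johansson, K. H., \& Vucetic, B. (2022). Remote state estimation with smart sensors over Markov fading channels. \textit{IEEE Trans. Autom. Control}, 67. arXiv:2005.07871.

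\bibitem[Lobel et~al.(2018)]{Lobel2018}
Lobel, I., Paes Leme, R., \& Vladu, A. (2018). Multidimensional binary search for contextual decision-making. \textit{Oper. Res.}, 66.

\bibitem[Marelli et~al.(2019)]{Marelli2019}
Marelli, D., Sui, T., Rohr, E., \& Fu, M. (2019). Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations. \textit{Automatica}, 99. arXiv:1806.08098.

\bibitem[Minero et~al.(2013)]{Minero2013}
Minero, P., Coviello, L., \& Franceschetti, M. (2013). Stabilization over Markov feedback channels: The general case. \textit{IEEE Trans. Autom. Control}, 58.

\bibitem[Mo and Sinopoli(2012)]{Mo2012}
Mo, Y., \& Sinopoli, B. (2012). Kalman filtering with intermittent observations: Tail distribution and critical value. \textit{IEEE Trans. Autom. Control}, 57.

\bibitem[Nair and Evans(2004)]{Nair2004}
Nair, G. N., \& Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. \textit{SIAM J. Control Optim.}, 43.

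\bibitem[Park and Sahai(2011)]{Park2011}
Park, S. Y., \& Sahai, A. (2011). Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling. In \textit{Proc. American Control Conf.}

\bibitem[Ribeiro et~al.(2006)]{Ribeiro2006}
Ribeiro, A., Giannakis, G. B., \& Roumeliotis, S. I. (2006). SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations. \textit{IEEE Trans. Signal Process.}, 54.

\bibitem[Rohr et~al.(2014)]{Rohr2014}
Rohr, E. R., Marelli, D., \& Fu, M. (2014). Kalman filtering with intermittent observations: On the boundedness of the expected error covariance. \textit{IEEE Trans. Autom. Control}, 59.

\bibitem[Schmidt(1999)]{Schmidt1999}
Schmidt, W. M. (1999). The zero multiplicity of linear recurrence sequences. \textit{Acta Math.}, 182, 243--282.

\bibitem[Sinopoli et~al.(2004)]{Sinopoli2004}
Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M. I., \& Sastry, S. S. (2004). Kalman filtering with intermittent observations. \textit{IEEE Trans. Autom. Control}, 49.

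\bibitem[Sukhavasi and Hassibi(2009)]{Sukhavasi2009}
Sukhavasi, R. T., \& Hassibi, B. (2009). The Kalman like particle filter: Optimal estimation with quantized innovations/measurements. arXiv:0909.0996.

\bibitem[Tsiamis et~al.(2020)]{Tsiamis2020}
Tsiamis, A., Gatsis, K., \& Pappas, G. J. (2020). State-secrecy codes for networked linear systems. \textit{IEEE Trans. Autom. Control}, 65. arXiv:1709.04530.

\bibitem[You and Xie(2011)]{You2011}
You, K., \& Xie, L. (2011). Minimum data rate for mean square stabilizability of linear systems with Markovian packet losses. \textit{IEEE Trans. Autom. Control}, 56.

\bibitem[Y\"uksel and Meyn(2013)]{Yuksel2013}
Y\"uksel, S., \& Meyn, S. P. (2013). Random-time, state-dependent stochastic drift for Markov chains and application to stochastic stabilization over erasure channels. \textit{IEEE Trans. Autom. Control}, 58.

\end{thebibliography}

\end{document}
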